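# Lift-and-Project Converses for Broadcast Channels: Subexponential Levels Suffice for Degraded Channels but Not in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jose and Kulkarni proposed lift-and-project linear programming (LP) as a general source of converses for networks. For broadcast channels, their relaxation is now known to give only Sato's outer bound. We study the Sherali–Adams hierarchy above it, whose level $k$ keeps joint distributions of $k$ entries of the encoding and decoding tables. We consider discrete memoryless channels at blocklength $n$ under average error probability. For every degraded channel, with any fixed number of receivers, each rate vector outside the capacity region is excluded at level $2^{O(n/\log n)}$. For physically degraded channels the LP bound on the error probability then tends to one. In contrast, no rate vector that satisfies Sato's inequalities strictly is excluded at level $o(n)$. We also construct two-receiver channels with private messages that require exponentially many levels. Their single-user capacities are at most $b$ and their sum capacity is at most $1.8b+O(\log b)$, yet level $2^n$ does not exclude the rate pair $(b-3,b-3)$. With a common message, the Blackwell channel already requires exponentially many levels.

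**Index Terms.** Converses, broadcast channel, linear programming relaxation, lift-and-project, Sherali–Adams hierarchy, non-signaling codes.

## I. Introduction

Coding over $n$ uses of a $K$-receiver discrete memoryless broadcast channel $W$ is the optimization problem

$$
\boxed{\begin{aligned}\mathrm{BC}\qquad \min_{f,g_1,\dots,g_K}\quad &\mathbb P\big[(\widehat S_1,\dots,\widehat S_K)\ne(S_1,\dots,S_K)\big]\\ \text{s.t.}\quad &X=f(S_1,\dots,S_K),\qquad \widehat S_j=g_j(Y_j).\end{aligned}}
$$

The messages $S_j$ are independent and uniform on sets of size $M_j=\lceil 2^{nR_j}\rceil$, and $(Y_1,\dots,Y_K)$ has law $W^n(\cdot|X)$. A converse is a lower bound on the optimal value of BC.

Jose and Kulkarni [1] obtain such bounds by multiplying the constraints of a coding problem together, linearizing the products, and dualizing the resulting LP. They extend the construction to networks and suggest it as a basis for a general theory of converses. For a single receiver the relaxation is the non-signaling LP of Matthews [2]. It recovers the converse of [3], and its success probability is within a constant factor of the optimum [4]. The method also succeeds for Slepian–Wolf coding [5] and for deterministic broadcast channels with two private messages [6].

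Noisy broadcast channels behave differently. Yao and Jafar [7] proved that the non-signaling capacity region is Sato's outer region [8]. The relaxation therefore misses the capacity region even for a pair of binary symmetric channels.

The natural response is to keep multiplying constraints, which produces the Sherali–Adams hierarchy [9]. Elkayam and Feder [10] point to this possibility for multiuser coding. The hierarchy is exact once its level reaches the size of the code tables, which is exponential in $n$. Convergence guarantees for related hierarchies [11], [12] likewise use levels that grow with the dimension of the whole block. This paper asks whether a smaller level recovers the capacity region.

### A. Main Results

Say that level $k=k(n)$ *excludes* a rate vector if its lower bound on the error probability stays bounded away from zero.

1. **Degraded channels admit converses of subexponential level.** If $W$ is degraded and $R$ lies outside its capacity region, then level $2^{Cn/\log n}$ excludes $R$, for some $C=C(W,R)$. If $W$ is physically degraded, the bound tends to one (Theorem VI.1).

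2. **Sublinear levels do not improve on Sato's bound.** If $R$ satisfies Sato's inequalities strictly, then the bound at level $cn$ tends to zero, for some $c=c(W,R)>0$ (Theorem IV.2).

3. **General channels can require exponential level.** For every integer $b\ge100$ there is a two-receiver channel with single-user capacities at most $b$ and sum capacity at most $1.8b+O(\log b)$. At the non-achievable pair $(b-3,b-3)$, its bound at level $2^n$ tends to zero (Theorem V.2). An exponential obstruction also holds for the Blackwell channel with a common message (Corollary V.3).

The capacity region of degraded channels is classical [13], as is the two-receiver strong converse under maximal error [14]. The new content of the first result is that the converse has an LP certificate of subexponential level. We do not determine the least such level, and our lower bounds do not cover semidefinite hierarchies.

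### B. The Method

For the lower bounds we construct consistent local distributions, as is usual for Sherali–Adams integrality gaps [15]. We superpose partial codes in a random order, as in Kleinberg–Tardos rounding [16] and the Poisson matching lemma [17]. We allow the intensity of this process to be negative, provided that no small set of entries detects the negativity.

For the upper bound we attach to each block of a received word a list of values, computed from the other blocks by querying the decoder. Either the lists let us move freely inside the decoding region, which shows that the region is large, or a hybrid argument in the style of [18] shortens them. A single shortening gains only a fraction of what it costs on the logarithmic scale. The main observation is that one failed test shortens the lists of many blocks at once. We finish with a change of measure, as in [19].

### C. Outline

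Section II collects preliminaries and Section III defines the hierarchy. Section IV gives the signed construction and the linear lower bound. Section V proves the exponential lower bounds. Section VI treats degraded channels, and Section VII concludes.

## II. Preliminaries

### A. Notation

All channel alphabets are finite, $K\ge2$, and $\log$ has base two. We write $[K]=\{1,\dots,K\}$, $M_J=\prod_{j\in J}M_j$ and $M=M_{[K]}$. The marginal channel of receiver $j$ is $W_j$. The indicator of an event is $\mathbb I\{\cdot\}$, and OPT denotes an optimal value. Asymptotic notation refers to $n\to\infty$ with the channel and rates fixed.

The channel is *physically degraded* if $X\to Y_1\to\cdots\to Y_K$ is a Markov chain. It is *degraded* if it has the same marginals as a physically degraded channel.

### B. Superposition coding and transportation

We use two standard facts.

**Fact II.1** (Superposition coding [13, Ch. 5]). *Let $W$ be physically degraded. Let $U_1,\dots,U_{K+1}$ be finite random variables, with $U_{j+1}$ a function of $U_j$ and $U_{K+1}$ constant. Send a function of $U_1$ through $W^\ell$. Then the capacity region contains every nonnegative $R$ such that*

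$$
\ell\sum_{r\ge j}R_r\le\sum_{r\ge j}I(U_r;Y_r|U_{r+1})\qquad\text{for all }j.
$$

The cumulative form holds because each receiver can decode the layers of all weaker receivers.

**Fact II.2** (Marton's transportation inequality [20]). *Let $Z$ be a random word of length $\ell$ over a fixed alphabet, and let $V_u$ be product distributions. If $\mathbb E\,D(P_{Z|U}\|V_U)=o(\ell)$, then $Z$ can be coupled with a word $Z^\circ$ that has conditional law $V_U$ given $U$ and differs from $Z$ in $o(\ell)$ positions on average.*

By Fano's inequality, replacing $Z$ by $Z^\circ$ changes any conditional entropy of a letterwise function of $Z$ by $o(\ell)$.

## III. The Hierarchy of LP Relaxations

### A. Formulation

Regard a code as a table with *entries* $f(s)$ and $g_j(y_j)$. For each set $E$ of at most $k$ entries, introduce a probability distribution $P_E$ on their values. Write $E(s,y)=\{f(s),g_1(y_1),\dots,g_K(y_K)\}$. For $k\ge K+1$, the level-$k$ relaxation is

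$$
\boxed{\begin{aligned}\mathrm{LP}_k\qquad\min_{(P_E)}\quad&1-\frac1M\sum_{s,x,y}W^n(y|x)\,P_{E(s,y)}(x,s_1,\dots,s_K)\\ \text{s.t.}\quad&P_{E'}\text{ is the marginal of }P_E\text{ whenever }E'\subseteq E.\end{aligned}}
$$

Every code gives a feasible point, so $\mathrm{OPT}(\mathrm{LP}_k)\le\mathrm{OPT}(\mathrm{BC})$. The network relaxation of [1] keeps only those sets $E$ that contain at most one entry from each terminal. By strong duality, $\mathrm{OPT}(\mathrm{LP}_k)$ is the best converse obtainable from a dual feasible point at level $k$.

### B. Queries to a feasible point

Fix a feasible point. Consider an algorithm that tosses coins and adaptively queries at most $k$ entries. Answer each query from the conditional distribution prescribed by the $P_E$, given the earlier answers. For fixed coins, a complete transcript that assigns values $a$ to entries $E$ then has probability $P_E(a)$. Coins not yet used are independent of the transcript so far. We write $\mathbb P$ and $\mathbb E$ for probabilities and expectations in such experiments.

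**Lemma III.1.** *Let $F$ and $G$ be functions of the code, computed by algorithms that together make at most $k$ queries. If $F\le G$ for every code, then $\mathbb EF\le\mathbb EG$.*

*Proof.* Run the two algorithms one after the other. Both orders produce the same partial assignments $(E,a)$, with the same probabilities $P_E(a)$. Hence each function has its own law in the combined experiment. Every partial assignment extends to a code, so $F\le G$ on every transcript. ∎

In particular, reordering queries or adding queries within the budget does not change the law of an outcome. Treating the messages and the channel noise as coins, the objective of $\mathrm{LP}_k$ is the error probability of an experiment with $K+1$ queries.

## IV. Sato's Bound Persists to Linear Level

### A. Feasible points from signed measures

A *patch* assigns values to some of the entries of a code. Given a signed measure $\mu$ on patches, obtain $\mu_E$ by restricting every patch to $E$ and discarding the empty patch. Write $\|\mu_E\|$ for its total mass.

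**Lemma IV.1.** *If $\mu_E\ge0$ whenever $|E|\le k$, then $\mathrm{LP}_k$ has a feasible point such that*

$$
P_E(a)\ge\frac{\mu_E(a)}{\sum_{e\in E}\|\mu_{\{e\}}\|}
$$

*for every assignment $a$ to all of $E$ with $\mu_E(a)>0$.*

*Proof.* Let patches on $E$ arrive during $[0,\infty)$ as a Poisson process of intensity $\mu_E$. Give each entry its value in the first patch that assigns it, or a fixed default value if there is none. Call the resulting law $P_E$.

Restricting the arriving patches to $E'\subseteq E$ and deleting the empty ones gives a Poisson process of intensity $\mu_{E'}$. The laws are therefore consistent. The first arrival equals $a$ with probability $\mu_E(a)/\|\mu_E\|$, and $\|\mu_E\|\le\sum_{e\in E}\|\mu_{\{e\}}\|$. ∎

We use the following patches. Given a message vector $s$, an input $X$ and sets $B_j\subseteq\mathcal Y_j^n$, let $o_J$ set $g_j=s_j$ on $B_j$ for every $j\in J$. Let $o^+$ consist of $o_{[K]}$ together with $f(s)=X$. The unit mass at a patch $o$ is written $[o]$.

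### B. The linear lower bound

For an input law $P_X$, let $I_J$ be the minimum of $I(X;Y_J)$ over joint channels with marginals $W_j$, $j\in J$.

**Theorem IV.2.** *Suppose that, for some $P_X$, we have $\sum_{j\in J}R_j<I_J$ for every nonempty $J\subseteq[K]$. Then $\mathrm{OPT}(\mathrm{LP}_{\lfloor cn\rfloor})\to0$ for some $c>0$.*

*Proof.* Draw $X\sim P_X^n$. Let $B_j$ be the set of words whose joint type with $X$ is within $\delta$ of $P_XW_j$, and put

$$
p_J=\max_{y_J}\ \mathbb P[y_j\in B_j\text{ for all }j\in J].
$$

Counting joint types gives $p_J\le2^{-n(I_J-\delta')}$ for large $n$, where $\delta'\to0$ as $\delta\to0$. So for small $\delta$ there is $c>0$ such that, for large $n$,

$$
\rho:=\max_{J\ne\emptyset}M_Jp_J\le2^{-2cn}.
$$

Put $k=\lfloor cn\rfloor$ and $\beta=2^{k+1}k^{K+1}\rho$. Then $\beta\to0$.

Let $\nu_J$ be the law of the following patch: choose $s_J$ uniformly and, independently for each $j\in J$, set $g_j=s_j$ on a uniformly random subset of $\mathcal Y_j^n$. Define

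$$
\mu=\sum_s\mathbb E\Big[\big([o^+]-[o_{[K]}]\big)+\sum_{J\subseteq[K]}(-1)^{K-|J|}[o_J]\Big]+\beta\sum_{J\ne\emptyset}\nu_J .
$$

Fix $E$ with $|E|\le k$. After restriction to $E$, the term in parentheses vanishes unless $E$ contains the entry $f(s)$. The alternating sum vanishes unless every $B_j$ meets the entries of $g_j$ in $E$.

Negative mass can fall only on a patch $a$ of the following form. It has no encoder entry, and for each $j$ in some nonempty set $J$ it assigns one value $s_j$ to some entries of $g_j$.

The terms in parentheses put negative mass at most $k\cdot k^Kp_J$ on $a$, since at most $k$ message vectors contribute. The alternating sums put negative mass at most $M_{[K]\setminus J}\,k^Kp_{[K]}$ on $a$. The total is at most

$$
\frac{2k^{K+1}\rho}{M_J}=\frac{\beta\,2^{-k}}{M_J},
$$

and $\beta\nu_J$ gives $a$ at least this much. Thus $\mu_E\ge0$.

The same cancellations show that $\|\mu_{\{e\}}\|=1$ for an encoder entry and $\|\mu_{\{e\}}\|\le2^K\beta$ for a decoder entry. By Lemma IV.1, there is a feasible point with success probability at least

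$$
\frac{\mathbb P[Y_j\in B_j\text{ for all }j]}{1+K2^K\beta},
$$

where $Y$ is the channel output for $X$. This tends to one. ∎

*Remark IV.1.* Take binary symmetric marginals with crossover probabilities $p_1<p_2<1/2$ and capacities $C_1>C_2$. The theorem applies arbitrarily close to $(C_1-C_2,C_2)$. In the capacity region, $R_2=C_2$ forces $R_1=0$.

## V. Channels That Require Exponential Level

The restriction to linear $k$ came from the factor $2^{-k}$, the price of covering all possible patterns. We now avoid this factor by reusing the sets $B_j$ themselves.

### A. A finite blocklength bound

Let $K=2$. We allow a common message $s_0$ with $M_0$ values, so that decoder $j$ must output $(s_0,s_j)$. Problem BC is the case $M_0=1$.

Let $(X,B_1,B_2)$ have any joint law, and put

$$
p_1=\max_y\mathbb P[y\in B_1],\qquad p_{2|1}=\max_{y,B}\mathbb P[y\in B_2\mid B_1=B].
$$

Define $p_2$ and $p_{1|2}$ symmetrically.

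**Proposition V.1.** *With $Y$ the channel output for $X$,*

$$
1-\mathrm{OPT}(\mathrm{LP}_k)\ge\frac{\mathbb P[Y_1\in B_1,\ Y_2\in B_2]}{1+kM_0\big(M_1p_1(1+M_2p_{2|1})+M_2p_2(1+M_1p_{1|2})\big)}.
$$

*Proof.* Use the patches of Section IV with decoder values $(s_0,s_j)$. Set $\beta_1=k(1+M_2p_{2|1})$ and $\beta_2=k(1+M_1p_{1|2})$, and define

$$
\mu=\sum_s\mathbb E\big([o^+]-[o_{\{1\}}]-[o_{\{2\}}]\big)+\sum_{j=1}^2\beta_j\sum_{s_0,s_j}\mathbb E[o_{\{j\}}].
$$

After restriction to $E$, negative mass falls only on patches that involve a single decoder, say the first. Fix $(s_0,s_1)$ and condition on $B_1$.

The restrictions of $o^+$ and $o_{\{1\}}$ agree unless $E$ contains the entry $f(s)$ or $B_2$ meets the entries of $g_2$ in $E$. Summed over $s_2$, these events have conditional probability at most $k+kM_2p_{2|1}=\beta_1$. The last sum in $\mu$ supplies this mass, so $\mu_E\ge0$.

A single encoder entry has mass $1$. A single entry of $g_j$ has mass at most $\beta_jM_0M_jp_j$. Now apply Lemma IV.1. ∎

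### B. Two private messages

Fix $b$ and a projective plane of order $q$. Call a map from points to $\{0,1\}^b$ *balanced* if, on every line, it takes each value on at most a fraction $2^{1-b}$ of the points. Define balanced maps on lines dually.

By the Chernoff and union bounds, we can choose $q$ so large that at least half of all maps of each kind are balanced. A uniformly random balanced map $h$ then satisfies

$$
\mathbb P[h(u)=h(u')]\le2^{1-b}\qquad(u\ne u').\tag{1}
$$

The input of the channel $W_b$ is an incident pair $(u_1,u_2)$, with $u_1$ a point and $u_2$ a line. The channel draws independent uniform balanced maps $h_1,h_2$. Receiver $j$ observes $(h_j,h_j(u_j))$. Each single-user capacity is at most $b$.

**Theorem V.2.** *The channel $W_b$ has the following properties.*

*(i) If $R_1=R_2=R\le b-3$, then $\mathrm{OPT}(\mathrm{LP}_k)\to0$ for $k\le2^{n(b-2-R)}$.*

*(ii) Every achievable rate pair satisfies $5(R_1+R_2)\le9b+13+8\log(b+1)$.*

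*Consequently, for $b\ge100$, the pair $(b-3,b-3)$ lies outside the capacity region but is not excluded at level $2^n$.*

*Proof of (i).* Draw the $n$ input letters independently and uniformly. Let $B_j$ be the set of outputs possible at receiver $j$. The set $B_1$ depends only on the points, and $B_2$ only on the lines.

By balance, each of $p_1,p_2,p_{1|2},p_{2|1}$ is at most $2^{-n(b-1)}$. In Proposition V.1 the numerator is $1$, and the denominator is at most $1+8k2^{-n(b-1-R)}\le1+2^{3-n}$. ∎

Part (ii) uses the absence of four-cycles in the incidence graph. This obstruction is familiar from the theory of common information [21]. We exploit it through conditionally independent copies, as in [22].

*Proof of (ii).* Take codes with vanishing error probability. Write $U_{j,i}$ for the inputs, $A_{j,i}=h_{j,i}(U_{j,i})$ for the hash values, $A_j$ for the whole sequence at receiver $j$, and $\mathbf h$ for all the maps.

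Let $V_{j,i}$ consist of $S_j$ and the first $i-1$ outputs of receiver $j$. Let $\pi_{j,i}$ be the conditional probability, given $V_{j,i}$, of the realized value of $U_{j,i}$. Put

$$
d_{j,i}=\min\{\lceil-\log\pi_{j,i}\rceil,\ b\}.
$$

The map $h_{j,i}$ is independent of $(U_{j,i},V_{j,i})$. Averaging over it, (1) and Jensen's inequality give

$$
H(A_{j,i}|V_{j,i},h_{j,i})\ge-\mathbb E\log(\pi_{j,i}+2^{1-b})\ge\mathbb Ed_{j,i}-2 .
$$

The left sides sum over $i$ to $H(A_j|S_j,\mathbf h)$. By Fano's inequality this is at most $nb-\log M_j+o(n)$. Hence

$$
\log M_j+\sum_i\mathbb Ed_{j,i}\le n(b+2)+o(n).\tag{2}
$$

Let $\Gamma$ consist of $\mathbf h$ and all the $d_{j,i}$. Let $F_j$ consist of $S_j$, $A_j$, and those $U_{j,i}$ with $d_{j,i}<b$.

Given $\Gamma$ and $S_j$, we can describe $F_j$ sequentially using $d_{j,i}$ bits at position $i$. If $d_{j,i}<b$, we specify $U_{j,i}$ among the values of conditional probability at least $2^{-d_{j,i}}$. Otherwise we specify $A_{j,i}$. Thus (2) gives

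$$
H(F_j|\Gamma)\le n(b+2)+o(n).\tag{3}
$$

Since the messages are independent of $\mathbf h$, we also have

$$
H(F_1,F_2|\Gamma)\ge n(R_1+R_2)-2n\log(b+1).\tag{4}
$$

Work conditionally on $\Gamma$. Draw a conditionally independent copy $F_2'$ of $F_2$ given $F_1$. Then draw a conditionally independent copy $F_1'$ of $F_1$ given $(F_2,F_2')$. Each of the four pairs in $\{F_1,F_1'\}\times\{F_2,F_2'\}$ has the law of $(F_1,F_2)$. The quantity $H_4=H(F_1,F_1',F_2,F_2'|\Gamma)$ satisfies

$$
\begin{aligned}
H_4&=2H(F_1,F_2,F_2'|\Gamma)-H(F_2,F_2'|\Gamma)\\
&\ge4H(F_1,F_2|\Gamma)-2H(F_1|\Gamma)-2H(F_2|\Gamma).
\end{aligned}\tag{5}
$$

For an upper bound, note that $(F_1,F_2)$ is a function of the messages and $\mathbf h$. Fano's inequality, applied to $(F_1,F_2)$ and to $(F_1',F_2')$, gives

$$
H_4\le H(A_1,A_1',A_2,A_2'|\Gamma)+o(n).
$$

At a position with $d_{1,i}<b$ and $d_{2,i}<b$, both points lie on both lines. So the points coincide or the lines coincide, and the four hash values have at most $2^{3b+1}$ possibilities. Every other position contributes at most $4b$ bits. Using (2) to bound the expected number of other positions, we obtain

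$$
H_4\le n(3b+1)+n(2b+4-R_1-R_2)+o(n).\tag{6}
$$

Combining (3)–(6) proves the claim. ∎

### C. The Blackwell channel

The Blackwell channel has $X\in\{0,1,2\}$ and $Y_j=\mathbb I\{X=j\}$ for $j=1,2$. Let $H_2$ denote binary entropy.

**Corollary V.3.** *For the Blackwell channel with a common message, there are a rate triple outside the capacity region and a constant $c>0$ such that $\mathrm{OPT}(\mathrm{LP}_{\lfloor2^{cn}\rfloor})\to0$.*

*Proof.* Draw $X$ uniformly from a nearly uniform type class, and take $B_j=\{Y_j\}$. Proposition V.1 gives the stated convergence, for some $c>0$, whenever

$$
R_0+R_j<H_2(1/3)\quad(j=1,2),\qquad R_0+R_1+R_2<\log3 .
$$

Since $2H_2(1/3)-\log3>1/4$, these inequalities allow $R_0=1/4$ with total rate arbitrarily close to $\log3$.

For actual codes, use Fano's inequality with $U=(i,S_0,X^{i-1})$ at a uniformly random position $i$. For $j=1,2$ this gives

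$$
R_0\le I(U;Y_j)+o(1),\qquad R_0+R_1+R_2\le H(X)-I(U;X|Y_j)+o(1).
$$

As the total rate approaches $\log3$, the input becomes uniform and both conditional informations vanish. The posterior of $X$ given $U$ must then become uniform on both $\{0,2\}$ and $\{0,1\}$, hence uniform. So $I(U;X)\to0$, which forces $R_0\to0$. ∎

## VI. A Converse of Subexponential Level for Degraded Channels

**Theorem VI.1.** *Let $W$ be a degraded discrete memoryless broadcast channel with $K$ receivers, and let $R$ lie outside its capacity region. There is $C=C(W,R)$ such that, for $k\ge2^{Cn/\log n}$,*

$$
\liminf_{n\to\infty}\mathrm{OPT}(\mathrm{LP}_k)\ge1/K .
$$

*If $W$ is physically degraded, then $\mathrm{OPT}(\mathrm{LP}_k)\to1$.*

The classical proof uses conditional distributions that depend on the entire code, and a feasible point does not provide these. We construct substitutes from few queries.

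### A. Lists from few queries

Split the $n$ positions into $t=\lfloor n^{1/4}\rfloor$ nearly equal blocks, each of length at most $\ell=\lceil n/t\rceil$. In this section, $z_i$ is block $i$ of a word $z$, and $z_{-i}$ is the rest of $z$. The word $z^{i\to a}$ is $z$ with block $i$ replaced by $a$.

**Lemma VI.2.** *Fix $\varepsilon\in(0,1)$ and an alphabet $\mathcal Z$ with $|\mathcal Z|\ge2$. Let $\gamma(z)\in\mathcal M$ and $Q(z)\in[2^{-O(n)},1]$ be functions of $z\in\mathcal Z^n$ and the code, computable with $c_0\ge1$ queries. Assume that $\sum_z\mathbb EQ(z)\le1$.*

*For large $n$ there is a randomized algorithm, making at most $c_1=c_02^{O(n/(\varepsilon\log n))}$ queries, that maps $z$ to lists $L_1,\dots,L_t$ with $z_i\in L_i$ and has the following properties.*

*(a) There is a set $\mathcal A$ of $2^{O(t^2\log n)}$ records. Each record $\alpha$, label $m\in\mathcal M$ and block $i$ specify a rule that computes a list from $z_{-i}$, using the same coins and at most $c_1$ queries. The output of the algorithm always agrees with these rules for some $\alpha$ and $m=\gamma(z)$.*

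*(b) Let $Z$ be generated with at most $c_1$ queries, from separate coins that include a uniform $S\in\mathcal M$. If $k\ge4c_1$, then the lists computed from $Z$ satisfy*

$$
\mathbb P\Big[\gamma(Z)=S,\ \ -\log Q(Z)-\sum_i\log|L_i|\le\log|\mathcal M|-2\varepsilon n\log|\mathcal Z|\Big]\le2^{-\Omega(\varepsilon n)}.
$$

*Proof.* Put $\theta=(\ln t)/(4t)$ and define

$$
\Delta_0=\log\big((t+2)|\mathcal Z|^\ell\big),\qquad N_{j+1}=\lceil2^{\theta\Delta_j}\rceil,\qquad\Delta_{j+1}=\Delta_j+\log N_{j+1}.
$$

Since $\theta\Delta_0/\log n\to\infty$, for large $n$ we have $N_j\ge n^2$, $\Delta_{j+1}\le(1+2\theta)\Delta_j$, and

$$
\log(N_{j+1}/n)\ge\theta\Delta_j/2,\qquad\Delta_t\le\sqrt t\,\Delta_0=O(n^{7/8}).\tag{7}
$$

*The algorithm.* On input $z$, set $m=\gamma(z)$ and $\lambda=\lceil-\log Q(z)\rceil$. The algorithm maintains rules $L_i(\cdot)$, defined on all words, such that $L_i$ ignores block $i$ of its argument. Initially each rule returns all possible values of its block.

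The algorithm proceeds in rounds. At the start of a round, set $d_i=\lfloor\log|L_i(z)|\rfloor$. For each depth $j$, block $i$ and block value $a$, the round uses a fresh independent *mark*, uniform on $[0,1]$.

Define tests $G_\sigma$, indexed by sequences $\sigma$ of distinct blocks. For the empty sequence, let

$$
G_\emptyset(z')=\mathbb I\{\gamma(z')=m,\ Q(z')\ge2^{-\lambda}\}.
$$

Now let $|\sigma|=j$ and $i\notin\sigma$. Take the $N_{j+1}$ elements of $L_i(z')$ with the smallest $(j,i)$-marks, or all elements if there are fewer. Among them, call *candidates* those whose marks are at most

$$
2N_{j+1}2^{-d_i}.\tag{8}
$$

Set $G_{i\sigma}(z')=1$ if $G_\sigma(z'^{\,i\to a})=1$ for some candidate $a$, and $G_{i\sigma}(z')=0$ otherwise.

The round begins with $\sigma=\emptyset$, so that $G_\sigma(z)=1$. It repeatedly prepends to $\sigma$ a block $i$ with $G_{i\sigma}(z)=1$. If $|\sigma|\ge(1-\varepsilon)t$, the algorithm *finishes* and returns the lists $L_i(z)$.

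Suppose instead that no block can be prepended, and let $j=|\sigma|$. For every $i\notin\sigma$, form the rule

$$
L_i'(z')=\{a\in L_i(z'):G_\sigma(z'^{\,i\to a})=1\}.\tag{9}
$$

This rule ignores block $i$, and $z_i\in L_i'(z)$. If

$$
|L_i'(z)|<\frac n{N_{j+1}}|L_i(z)|\tag{10}
$$

for every $i\notin\sigma$, adopt all the new rules and begin another round. Otherwise *abort* and return the current lists.

*Number of queries.* Let $c\ge c_0$ bound the cost of each current rule on every word. The search defining $G_\sigma$ has at most $(j+1)N_1\cdots N_j$ nodes, each costing at most $c$ queries. So each rule (9) costs at most $2^{\Delta_j}c$.

The potential $\sum_i\log|L_i(z)|$ lies between $0$ and $n\log|\mathcal Z|$. An update changes more than $\varepsilon t$ lists. By (7) and (10), it lowers the potential by at least

$$
\varepsilon t\cdot\frac{\theta\Delta_j}2=\frac{\varepsilon\ln t}8\,\Delta_j ,
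$$

while raising $\log c$ by at most $\Delta_j$. Therefore

$$
\sum_{\text{updates}}\Delta_j\le\frac{8n\log|\mathcal Z|}{\varepsilon\ln t}.\tag{11}
$$

Since $\Delta_0\ge(n/t)\log|\mathcal Z|$, there are at most $t$ rounds for large $n$. The query bound follows from (7) and (11).

*Property (a).* The record consists of $\lambda$ and, for each round, the numbers $d_i$ and the last sequence $\sigma$. This takes $O(t^2\log n)$ bits. Together with $m$ and the marks, it determines all the rules. We retain only records that satisfy (11), so every rule meets the query bound.

*Probability of aborting.* Consider a step at which $G_{i\sigma}(z)$ is evaluated, with $|\sigma|=j$. The sets $L_i(z)$ and $L_i'(z)$ can be computed before the $(j,i)$-marks of this round are drawn. Condition on the transcript at that moment, and write $N=N_{j+1}$.

If (10) fails, the elements with the smallest marks miss $L_i'(z)$ with probability at most $(1-n/N)^N\le e^{-n}$. If the threshold (8) is at least one, all these elements are candidates. Otherwise the number of marks below it in $L_i(z)$ is binomial with mean at least $2N$. They are then all candidates except with probability $e^{-N/4}\le e^{-n}$.

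Thus (10) fails together with $G_{i\sigma}(z)=0$ with probability at most $2e^{-n}$. The algorithm aborts with probability at most $2t^3e^{-n}$.

*Property (b).* Suppose that the algorithm finishes with record $\alpha$. It has then found a word $z'$ with $\gamma(z')=m$ and $Q(z')\ge2^{-\lambda}$. For each $i$ in the final sequence $\sigma$, block $i$ of $z'$ has a mark satisfying (8), at the depth where $i$ was prepended.

Let $\mathcal T_\alpha$ be the set of all words that satisfy these mark conditions. It depends only on $\alpha$ and the marks. At most $\varepsilon t$ blocks lie outside $\sigma$, so for each fixed $z'$,

$$
\mathbb P[z'\in\mathcal T_\alpha]\le2^{t+\Delta_t-\sum_{i\in\sigma}d_i}\le2^{-\sum_id_i+\varepsilon n\log|\mathcal Z|+o(n)}.
$$

Fix all coins, including $S$. By Lemma III.1, the probability that $\gamma(Z)=S$ and the algorithm finishes with record $\alpha$ and word $z'$ is at most

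$$
\mathbb I\{z'\in\mathcal T_\alpha\}\,2^\lambda\,\mathbb E\big[Q(z')\mathbb I\{\gamma(z')=S\}\big].
$$

Average over $S$ and the marks, which are independent, and sum over $z'$. The probability of finishing with record $\alpha$ and $\gamma(Z)=S$ is at most

$$
|\mathcal M|^{-1}\,2^{\lambda-\sum_id_i+\varepsilon n\log|\mathcal Z|+o(n)}.
$$

On the event in (b), we have $\lambda-\sum_id_i\le\log|\mathcal M|-2\varepsilon n\log|\mathcal Z|+t+1$. Summing over the $2^{o(n)}$ such records and adding the probability of aborting completes the proof. ∎

### B. Proof of Theorem VI.1

First let $W$ be physically degraded. Adding unused letters if needed, assume that each output alphabet has at least two letters.

Fix a small $\varepsilon>0$. All the experiments below use $2^{O(n/(\varepsilon\log n))}$ queries, and we choose $C$ large enough to allow them. Suppose that, along a subsequence, feasible points have success probability at least $\eta>0$. We show that $R$ is within $O(\varepsilon)$ of the capacity region, with an implied constant independent of $\varepsilon$ and $\eta$. For small $\varepsilon$ this is a contradiction.

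Write $\mathbb P^*$ for the law conditioned on correct decoding at all receivers. All entropies below refer to $\mathbb P^*$. Put

$$
Z_j=(Y_j,\dots,Y_K),\qquad\gamma_j(z_j)=(g_j(y_j),\dots,g_K(y_K)).
$$

*Step 1: auxiliary variables.* Begin with $Q_{K+1}=1$ and constant $U_{K+1,i}$, and proceed downward in $j$.

Let $q_{j,i}$ be the average of the uniform law and the $\mathbb P^*$-conditional law of $Y_{j,i}$ given $(Z_{j+1,i},U_{j+1,i})$. At conditioning values of probability zero, use the uniform law. Define

$$
Q_j(z_j)=Q_{j+1}(z_{j+1})\prod_iq_{j,i}\big(y_{j,i}\,\big|\,z_{j+1,i},U_{j+1,i}(z_{j+1})\big).
$$

For fixed coins of the earlier stages, $Q_j(z_j)$ is computed by queries that depend only on $z_{j+1}$. Summing first over $y_j$ shows inductively that $\sum_z\mathbb EQ_j(z)=1$.

For $j\ge2$, apply Lemma VI.2 to $(\gamma_j,Q_j)$ with fresh coins. Call the resulting lists $L_{j,i}$, and set $U_{j,i}=(L_{j,i},U_{j+1,i})$. Finally, set $U_{1,i}=(X_i,U_{2,i})$.

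*Step 2: rate inequalities.* Define

$$
T_1=\log\frac{W^n(Z_1|X)}{Q_1(Z_1)},\qquad T_j=-\log Q_j(Z_j)-\sum_i\log|L_{j,i}|\quad(j\ge2).
$$

By Lemma III.1, the probability that decoding is correct and $T_1\le\log M-\varepsilon n$ is at most

$$
2^{-\varepsilon n}\sum_z\sum_s\mathbb E\big[Q_1(z)\mathbb I\{\gamma_1(z)=s\}\big]=2^{-\varepsilon n}.
$$

Lemma VI.2(b) gives the corresponding bound for $j\ge2$. Thus $T_j\ge n\sum_{r\ge j}R_r-O(\varepsilon n)$ with $\mathbb P^*$-probability $1-o(1)$. Since always $T_j\ge-O(n)$,

$$
n\sum_{r\ge j}R_r\le\mathbb E^*T_j+O(\varepsilon n)+o(n).\tag{12}
$$

For $j\ge2$ we have $Z_{j,i}\in L_{j,i}$, so $\mathbb E^*\log|L_{j,i}|\ge H(Z_{j,i}|U_{j,i})$. For $j=1$, nonnegativity of divergence gives $-\mathbb E^*\log W(Z_{1,i}|X_i)\ge H(Z_{1,i}|U_{1,i})$, where $W$ acts letterwise on the block. Consequently,

$$
\begin{aligned}
\mathbb E^*T_j&\le\sum_i\Big[\sum_{r\ge j}H(Y_{r,i}|Z_{r+1,i},U_{r+1,i})-H(Z_{j,i}|U_{j,i})\Big]+Kt\\
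&=\sum_i\sum_{r\ge j}I(U_{r,i};Z_{r,i}|U_{r+1,i})+Kt.
\end{aligned}\tag{13}
$$

The equality follows from $H(Y_r|Z_{r+1},U_{r+1})=H(Z_r|U_{r+1})-H(Z_{r+1}|U_{r+1})$.

*Step 3: the auxiliaries say little about the noise.* Fix a block $i$ and records $\alpha=(\alpha_2,\dots,\alpha_K)$. Let $U^\alpha$ consist of $X_i$ and the lists given by the rules of Lemma VI.2(a), with inputs $Z_{j,-i}$ and labels $(S_j,\dots,S_K)$.

The variable $U^\alpha$ can be computed before the channel noise in block $i$ is drawn. When decoding is correct, $U_{1,i}=U^\alpha$ for some $\alpha$. Writing $x(u)$ for the input component of $u$, we get

$$
\mathbb P^*[U_{1,i}=u,\ Z_{1,i}=z]\le\frac1\eta\sum_\alpha\mathbb P[U^\alpha=u]\,W(z|x(u)).
$$

There are $2^{O(t^2\log n)}$ choices of $\alpha$. The chain rule for divergence therefore gives, uniformly in $i$,

$$
\mathbb E^*D\big(\mathbb P^*_{Z_{1,i}|U_{1,i}}\,\big\|\,W(\cdot|X_i)\big)\le O(t^2\log n)+\log(1/\eta)=o(\ell).
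$$

*Step 4: rounding.* By Fact II.2, we may replace the outputs in each block of (13) by fresh channel outputs from $X_i$, at a total cost of $o(n)$. For fresh outputs, physical degradedness gives

$$
I(U_{r,i};Z_{r,i}|U_{r+1,i})=I(U_{r,i};Y_{r,i}|U_{r+1,i}).
$$

Take the $t$ blocks independently, each with its resulting law, and apply Fact II.1 to their concatenation. By (12) and (13), lowering every coordinate of $R$ by $O(\varepsilon)+o(1)$, and truncating at zero, gives a point of the capacity region. This is the required contradiction, so $\mathrm{OPT}(\mathrm{LP}_k)\to1$.

Finally, let $W$ be degraded, and let $W'$ be physically degraded with the same marginals. The two channels have the same capacity region. At any feasible point, each receiver has the same error probability under both. Under $W'$ these probabilities sum to at least $1-o(1)$, so one of them is at least $1/K-o(1)$. ∎

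## VII. Conclusion

The level needed for a tight lift-and-project converse separates three classes of memoryless channels. The basic relaxation suffices for a single receiver. Degraded broadcast channels can require linear level, and level $2^{O(n/\log n)}$ always suffices for them. General two-receiver channels can require exponential level.

We have not closed the gap between the two bounds for degraded channels. It also remains to find the exact region certified at subexponential level for a general channel, and to decide whether semidefinite constraints remove the obstructions of Section V.
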